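# Greedy Algorithm with Irrelevant Features: Optimal Regret for Every Reward Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy algorithm when its regression model includes features that have no effect on rewards. Such features carry no information, and they leave in place every "decoy" that is known to trap this algorithm. We show that they can nevertheless make it near-optimal. For contextual bandits with $K$ arms and an arbitrary finite class $\mathcal F$, exact least squares followed by pure exploitation attains the minimax regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$. The features are i.i.d., and their distribution depends only on $K$ and $\log|\mathcal F|$. We also characterize how many irrelevant features are needed for regret $\widetilde O(\sqrt T)$: the answer is $\widetilde\Theta(\sqrt T)$. The regret guarantee extends to infinite classes and to episodic reinforcement learning.

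## 1 Introduction

A bandit algorithm learns only from the actions it takes. Standard algorithms therefore *explore*: they sometimes take an action that their own model ranks below another. This is hard to justify to the user who receives that action, hard to add to a deployed prediction system, and hard to enforce when users choose for themselves (Kremer et al., 2014).

The *greedy algorithm* (Greedy) does none of this. It fits a model to all past data and takes the action with the highest prediction. Slivkins, Xu and Zuo (2025) determined when it works for finite reward structures. It can suffer linear regret exactly when there is a *decoy*: a model whose optimal policy is in truth suboptimal, but which agrees with the truth on that policy. Decoys are common, and without them any non-degenerate algorithm succeeds. The authors leave open a characterization for infinite classes, and ask for stronger regret guarantees.

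Their theorem suggests that Greedy cannot be repaired by enriching its model. A decoy remains a decoy when the class grows, so no finite enlargement helps. We ask whether this is the whole story: *can Greedy solve hard instances if it is only given more parameters to fit?*

**Our Contributions.** It can, for an arbitrary reward structure. We attach a sparse random feature vector to each arm and add a linear term in these features to the regression. The features are independent of contexts, rewards and history, and their true coefficients are zero. Greedy itself is unchanged.

Our main result is that Greedy then attains the minimax regret of contextual bandits, up to logarithmic factors (Section 3). The context distribution is arbitrary, and no warm-up is required. Even with a feature distribution that depends only on $K$, regret is $\widetilde O(K\log(2|\mathcal F|)\sqrt T)$ for every finite class and every horizon.

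The mechanism is overfitting. A feature seen $n$ times receives a spurious coefficient of order $n^{-1/2}$. When feature frequencies follow a power law with exponent 2, these errors induce the same exploration probabilities as the optimal algorithms, and they shrink over time at the right rate.

Our second result identifies how many parameters are required (Section 4). With $2\sqrt T$ features, regret $\widetilde O(\sqrt T)$ is attainable. With $D\ll\sqrt T$ bounded features, however they are designed, regret is $\widetilde\Omega(T^{2/3}/D^{1/3})$ on some class of at most two functions.

Finally, the same features yield regret $\widetilde O(\sqrt T)$ in contextual episodic MDPs, with polynomial dependence on the numbers of states, actions and steps (Section 5).

**Discussion.** Both conclusions of the finite theory thus fail for infinite classes. Every finite instance embeds, together with all its decoys, in a correctly specified class on which Greedy succeeds. The enlarged problem is no easier, since any algorithm could have generated the features itself. In the language of social learning, myopic users who see the entire history can learn at the optimal rate, provided that they regress on meaningless labels shown by the platform.

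Our features are designed, and we make no such claim for arbitrary noise features. Like Slivkins et al. (2025), we assume finitely many arms, i.i.d. contexts, Gaussian noise and an exact regression oracle.

**Related Work.** Near-optimal regret for Greedy is known for linear models with diverse contexts (Kannan et al., 2018; Bastani et al., 2021; Kim and Oh, 2024). Sublinear regret is known when near-optimal arms abound (Bayati et al., 2020). We know of no earlier guarantee for arbitrary structures with decoys. Closest in spirit are two recent papers. Li et al. (2026) observe that random validation splits make a greedy learner explore, and analyze two arms. Yi and Oh (2025) perturb the features at decision time, with noise scaled by estimated uncertainty, and analyze generalized linear models.

The probabilities that emerge in our analysis are those of *inverse gap weighting* (Abe and Long, 1999; Foster and Rakhlin, 2020). Our passage from these probabilities to regret adapts Simchi-Levi and Xu (2022), using per-context counts as in Xu and Zeevi (2020). For MDPs we borrow the change of measure of Foster et al. (2021) and the layerwise truncation of Qian et al. (2024). All of these algorithms explore deliberately. We do not improve their rates; we show that pure exploitation achieves the same dependence on $T$ and the class size.

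## 2 Preliminaries: structured contextual bandits with irrelevant features

In each round $t$, a context $x_t$ is drawn independently from a fixed distribution on a set $\mathcal X$. The algorithm chooses an arm $a_t\in[K]$ and observes $r_t=f^*(x_t,a_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim N(0,1)$. The function $f^*$ lies in a known class $\mathcal F$ of functions $\mathcal X\times[K]\to[0,1]$. Regret is
$$R(T)=\sum_{t\le T}\big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\big).$$

Let $\mathcal N(\eta)$ be the smallest size of an $\eta$-net of $\mathcal F$ in the supremum norm. The complexity of the class is
$$L=\inf_{\eta\ge0}\ \big\{\log(2\mathcal N(\eta))+T\eta\big\}.$$
Any upper bound on this quantity may be used instead, such as $\log(2|\mathcal F|)$. The notation $\widetilde O$ hides absolute constants and powers of $\log T$.

**Irrelevant features** are vectors $z_t(1),\dots,z_t(K)$ revealed with $x_t$. They are i.i.d. across rounds and independent of contexts and noise. Their weights range over a set $\mathcal W$ that contains $0$.

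**The greedy algorithm** computes, before round $t$,
$$(f_t,w_t)\in\operatorname*{argmin}_{f\in\mathcal F,\ w\in\mathcal W}\ \sum_{s<t}\big(r_s-f(x_s,a_s)-\langle w,z_s(a_s)\rangle\big)^2 .$$
It then plays the first arm that maximizes $f_t(x_t,a)+\langle w_t,z_t(a)\rangle$. We assume that a minimizer exists and is chosen measurably. Our positive results hold for every such choice. For finite $\mathcal F$, with $L=\log(2|\mathcal F|)$, they also allow any number of exogenous *warm-up* samples with zero features, not counted in the regret.

**The standard design** has an integer parameter $m\ge1$. For each *level* $k\ge1$ there are $m2^k$ *labels*, each with probability $p_j=4^{-k}/m$. Thus the label of rank $j\geq m$ has probability of order $m/j^2$. Each round draws a label $J$ and, independently, one of three equally likely types:

- *Blank:* $z(a)=0$ for all arms.
- *Plain:* $z(a)=\sigma\mathbf e_J$ for all arms, where $\sigma$ is a uniform random sign.
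- *Split:* a uniformly random *target* arm $b$ gets $z(b)=0$. All other arms get $\mathbf e_J+\mathbf e_S$, where the *serial number* $S$ is uniform on $[0,1]$.

Each label and each serial number has its own basis vector $\mathbf e$, and $\mathcal W$ consists of all finitely supported vectors.

For a known horizon, finitely many coordinates suffice. Keep $\lceil2\log_2T\rceil$ levels and $T^3$ serial numbers, and take the minimum-norm $w_t$. This changes the run with probability $O(1/T)$.

## 3 Optimal regret for structured contextual bandits

**Theorem 1.** *Fix any instance $(f^*,\mathcal F)$ and any context distribution. Under the standard design, Greedy satisfies*
$$\mathbb E[R(T)]\le\widetilde O\big(\sqrt{mT}+KL\sqrt{T/m}\big)\qquad\text{for every }T .$$
*In particular, regret is $\widetilde O(KL\sqrt T)$ for $m=1$, and $\widetilde O(\sqrt{KLT})$ for $m=\lceil KL\rceil$.*

**Discussion.** For finite classes, the last bound is the minimax rate up to logarithmic factors (Agarwal et al., 2012). It applies to every finite instance on which Slivkins et al. (2025) prove that least-squares Greedy fails. If $f_{\rm dec}$ is a decoy for $f^*$, then $(f_{\rm dec},0)$ is a decoy for $(f^*,0)$. Hence absence of decoys is not necessary for success on infinite classes. This is consistent with their partial result for infinite classes, which concerns interior decoys and has no contexts.

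For bounded linear models in dimension $d$, the theorem gives $\widetilde O(\sqrt{KdT})$ with no diversity assumption. For Lipschitz functions on $[0,1]^d$, it gives sublinear regret.

**Proof Sketch for Theorem 1.** A label has a spurious weight of size $u$ when it has been seen about $u^{-2}$ times. At time $t$, such labels have total probability about $\sqrt{m/t}/u$. A weight below $-u$ in a split round makes Greedy play the target whenever the target's estimated gap is at most $u$. So an arm with estimated gap $u$ is played with probability about $\sqrt{m/t}/(Ku)$. This is inverse gap weighting.

The difficulty is that $f_t$ and $w_t$ are fitted jointly, on data that they selected. About $\sqrt{mt}$ labels are being overfitted, yet the total squared error of $f_t$ must stay $\widetilde O(L)$. The serial numbers absorb the samples that carry selection bias, and the random signs turn the remaining interaction into a martingale. In turn, the resulting error bound shows that $f_t$ can cancel the spurious weights of only $\widetilde O(L)$ labels. Full proofs are in Appendices A and B.

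## 4 Characterization of the number of features

Serial numbers are the most numerous features in the standard design. A sign constraint can replace them.

**The compact design** omits the serial numbers and restricts each label weight to $[-2,0]$. It keeps only the levels with $m4^k\le T$, and makes rounds with other labels blank. It has at most $2\sqrt{mT}$ features.

**Theorem 2.**

*(a) Under the compact design, on every instance, Greedy satisfies*
$$\mathbb E[R(T)]\le\widetilde O\big(K\sqrt{mT}+KL\sqrt{T/m}\big).$$

*(b) Let $K=2$, $M\ge1$ and $T\ge 3$. Fix any distribution of irrelevant features in $\mathbb R^D$ and any closed convex $\mathcal W\ni0$, with features and weights of norm at most $M$. Suppose the oracle returns the minimum-norm optimal weights for the selected $f$. Put $\bar D=D\log(MT)\log^2T$. If $\bar D\le c'\sqrt T$, then some instance with at most four contexts, $|\mathcal F|\le2$ and a suitable warm-up has*
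$$\mathbb E[R(T)]\ge c\,T^{2/3}/\bar D^{1/3}.$$
*Here $c,c'>0$ are absolute constants.*

**Discussion.** Take $M$ polynomial in $T$ and ask for regret $\widetilde O(\sqrt T)$ on all classes of bounded size. Part (a), with $m=1$, achieves this with $2\sqrt T$ features. Part (b) shows that $\widetilde\Omega(\sqrt T)$ are necessary. With $T^{o(1)}$ features, regret is at least $T^{2/3-o(1)}$.

**Proof Sketch for Theorem 2.** For part (a), nonpositive weights can only demote an arm. A labeled arm is therefore played only when $f_t$ already ranks it first. Selection bias then falls only on the arm that has plenty of blank samples.

For part (b), let $R$ be the worst-case regret. Offsets large enough to overturn a gap of $1$ cause regret, so they occur $O(R)$ times. Smaller offsets that overturn a gap of $\Delta$ get corrected, so they occur $O(\bar D/\Delta^2)$ times. For $\Delta^2=\bar D/R$, this is too little exploration to refute a decoy hidden in a context of probability $1/\bar D$. Hence $R\gtrsim T\Delta/\bar D$. See Appendix C.

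## 5 Episodic reinforcement learning

**Preliminaries.** Each round is now an episode of $H$ steps from a fixed initial state, with an i.i.d. context $x$. A *cell* is a triple (step, state, action), and the cells of one step form a *layer*. There are $K$ cells in total, and we denote them like arms.

A model $(f,P)$ gives each cell a mean reward $f(x,a)\in[0,1]$ and, before the last layer, a next-state distribution $P(\cdot\mid x,a)$. The true model $(f^*,P^*)$ lies in a known class. Each step's reward is observed with independent $N(0,1)$ noise. Regret compares expected returns with those of the best policy for each context. We define $L$ as before, where a net must contain, for each $(f,P)$, a model with $|f-f'|\le\eta$ and $P\le(1+\eta)P'$ pointwise.

Features are attached to cells. A plain round puts $\sigma\mathbf e_J$ on the whole first layer. A split round draws a uniform target cell $b$ and puts $B\mathbf e_J+\mathbf e_S$ on the other cells of its layer, where $B=128HK$. All other features are zero.

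**Modified Greedy.** Following Slivkins et al. (2025), GreedyMLE maximizes the likelihood. That is, it minimizes over $(f,P,w)$ the sum over past steps of
$$\big(r-f(x,a)-\langle w,z(a)\rangle\big)^2-2\log P(\text{next state}\mid x,a).$$
It then plays the first deterministic policy, in a fixed order, that is optimal for the fitted model.

**Theorem 3.** *For every model class and every context distribution, GreedyMLE satisfies*
$$\mathbb E[R(T)]\le\widetilde O\big(HK\sqrt{mT}+H^4K^3L\sqrt{T/m}\big).$$
*For $m=\lceil H^3K^2L\rceil$ this is $\widetilde O(H^{5/2}K^2\sqrt{LT})$.*

**Proof Sketch for Theorem 3.** Demoting the rest of a layer is equivalent to rewarding the target, so the planner steers toward it. The fitted model may underestimate the chance of getting there, which we control by induction on layers. It may also overestimate this chance. In that case the planner visits the misjudged cells, which can happen only a limited number of times. See Appendix D.

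## 6 Conclusions

Decoys obstruct Greedy for finite classes, but enough irrelevant parameters overcome them for every finite reward structure. Least-squares errors then supply all the exploration needed for minimax regret.

Three questions remain. Can the dependence on $K$ be replaced by a dimension for large structured action sets? Is $T^{2/3}/D^{1/3}$ the right rate for all $D\le\sqrt T$? Which naturally occurring features behave like the designed ones?

# APPENDICES

## A The regression fit

We work with episodes. Bandits are the case $H=1$, with no transitions. The symbols $c,C,c_1,C_1,\dots$ denote positive absolute constants, and $\lesssim$ hides such a constant. We assume $T\ge3$ and $m,K,L\le T$, since otherwise the upper bounds are trivial.

Fix a net with $\log(2\mathcal N(\eta))+T\eta\le L+1$, taking $\eta=0$ if there is a warm-up. Put $\ell=L+1+3\log T$ and $\rho=3\sqrt{\log T}$. With probability $1-O(1/T)$, all noise terms in the $T$ rounds have size at most $\rho$.

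We use three standard supermartingale bounds, each valid with probability $1-e^{-\ell}$. For adapted $X_s\in[0,1]$, predictable $g_s$ and fixed $\theta>0$,
$$\tfrac12\sum\mathbb E[X_s\mid\text{past}]-\ell\ \le\ \sum X_s\ \le\ 2\sum\mathbb E[X_s\mid\text{past}]+\ell,\tag{1}$$
$$\sum g_s\varepsilon_s\le\tfrac\theta2\sum g_s^2+\ell/\theta.\tag{2}$$

**Notation.** Given the history before round $s$ and a context $x$, let $\nu_s(x,a)$ be the probability of visiting $a$. Let $\mu_s(x,a)$ be the probability that the round is split with target $a$ and visits $a$. Set $N_t=\sum_{s<t}\mu_s$ and $\bar N_t=\sum_{s<t}\nu_s$.

For a model $(f,P)$, write $g=f-f^*$. Let $h(x,a)$ be the Hellinger distance between its transition and the true one, so $h^2=\sum(\sqrt P-\sqrt{P^*})^2$, with $h=0$ on the last layer. For the model fitted before round $t$, write $\hat g_t,\hat h_t$, and define
$$\mathcal E_t(x)=\sum_a\big(N_t(x,a)\,\hat g_t(x,a)^2+\bar N_t(x,a)\,\hat h_t(x,a)^2\big).$$

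A step is *clean* if its feature vector is zero. It is *active for $j$* if its feature vector is $\sigma_s\mathbf e_j$ with $\sigma_s=\pm1$. Let $n_j$ count the steps active for $j$ before round $t$. Put $y_s=\sigma_s\varepsilon_s$, and let $Y_j$ and $U_j$ be the sums of $y_s$ and $\sigma_sg(x_s,a_s)$ over these steps. Write $\hat U_j$ when $g=\hat g_t$.

Serial numbers are almost surely distinct, so every step that carries one is fitted exactly. Hence, when $n_j\ge1$,
$$w_{t,j}=(Y_j-\hat U_j)/n_j,\tag{3}$$
clipped to $[-2,0]$ in the compact design. Also, $w_t$ is finitely supported, so the serial number of round $t$ almost surely has weight zero.

The guarantee we need from the regression is
$$\mathbb E_x\,\mathcal E_t(x)\le\Lambda\quad\text{and}\quad\sum_{j:\,n_j\ge2}\hat U_j^2/n_j\le\Lambda\qquad\text{for all }t\le T.\tag{4}$$

**Lemma 4.** *Under the standard design, (4) holds with probability $1-O(1/T)$ for $\Lambda=CH\ell\log T$.*

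*Proof.* Fix $t$ and a model in the net. Minimize its loss over $w$, and subtract the same quantity for the true model. The difference is $Z_1+Z_2+Z_3$, where
$$Z_1=\sum_{\rm clean}(g^2-2g\varepsilon),\qquad Z_2=2\sum\log(P^*/P),$$
$$Z_3=\sum_{j:\,n_j\ge2}\Big[\sum_{s\text{ active for }j}(g_s^2-2\sigma_sg_sy_s)-\frac{U_j^2-2U_jY_j}{n_j}\Big].$$
Here $g_s=g(x_s,a_s)$. Labels with $n_j=1$ contribute nothing.

*Clean steps.* By (2) with $\theta=1/2$, we have $Z_1\ge\frac12\sum_{\rm clean}g^2-4\ell$. Visits to the target are clean, so (1) gives
$$Z_1\ge\tfrac14\mathbb E_x\sum_aN_tg^2-5\ell.$$

*Transitions.* Each factor $\sqrt{P/P^*}$ has conditional mean $1-h^2/2\le e^{-h^2/2}$. So $Z_2\ge2\sum_{\rm steps}h^2-4\ell$ with probability $1-e^{-\ell}$. Apply (1) to the per-episode sums divided by $2H$ to get
$$Z_2\ge\mathbb E_x\sum_a\bar N_th^2-8H\ell.$$

*Active steps.* Condition on the labels and types of all rounds, which fixes each $n_j$. For an active step $s$ with label $j$, put $n=n_j$. Let $U^-,Y^-$ be the parts of $U_j,Y_j$ accumulated before $s$. Expanding $U_j^2$ and $U_jY_j$ gives
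$$Z_3=\sum_s\big[(1-\tfrac1n)g_s^2+\phi_sy_s+\psi_s\sigma_s\big],$$
$$\phi_s=\frac{2U^-}n-2(1-\tfrac1n)\sigma_sg_s,\qquad\psi_s=\frac{2g_s(Y^--U^-)}n.$$

A plain round shifts the values of all policies equally. So $g_s$ and $\psi_s$ are determined before $\sigma_s$ is drawn, and $y_s$ is standard normal given $\sigma_s$. Integrating first over $y_s$ and then over $\sigma_s$, we see that
$$\exp\Big(-\theta\sum(\phi_sy_s+\psi_s\sigma_s)-\tfrac{\theta^2}2\sum(\phi_s^2+\psi_s^2)\Big)$$
has mean at most one.

Let $Q=\sum g_s^2$ over these steps. Cauchy–Schwarz within each label gives $\sum_s(U^-/n)^2\le Q$, so $\sum\phi_s^2\le16Q$. The noise bound gives $\sum\psi_s^2\le4(1+\rho)^2Q$. Take $1/\theta=32+8(1+\rho)^2$ and use $n\ge2$. Outside an event of probability $e^{-\ell}$,
$$Z_3\ge Q/4-C\ell\log T.$$

*Passing to the fitted model.* Take a union bound over $t$ and the net, and consider the net member that approximates $(f_t,P_t)$. The minimized squared loss is the squared distance from $\varepsilon-g$ to a convex set containing zero. It therefore differs between the two models by at most $2HT\eta(1+\rho)$. The logarithmic loss increases by at most $2HT\eta$.

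The fitted model has no larger loss than the true one, so the net member has $Z_1+Z_2+Z_3\lesssim H\ell\rho$. Thus each of
$$\mathbb E_x\sum_aN_tg^2,\qquad\mathbb E_x\sum_a\bar N_th^2,\qquad Q$$
is $O(H\ell\log T)$. These bounds transfer to the fitted model, because $\hat g_t^2\le2g^2+2\eta^2$ and $\hat h_t^2\le2h^2+4\eta$. Finally, $\sum_{n_j\ge2}U_j^2/n_j\le Q$ for any $g$. ∎

**Lemma 5.** *Consider either design, fix $\Lambda\ge\log T$, and put $t_0=\lceil C(m+\Lambda^2/m)\rceil$. Outside an event of probability $O(1/T)$, (4) implies that for all $t\in(t_0,T]$ and $u\in[0,1]$, a fresh label $J$ satisfies*
$$\Pr_J[w_{t,J}<-u]\ge\frac c{1+\Lambda/m+u\sqrt{T/m}},\tag{5}$$
$$\mathbb E_J\min(1,|w_{t,J}|)\lesssim\sqrt{m/t}\,\log^{3/2}T+\sqrt{\Lambda/t}.\tag{6}$$

*Proof.* Draw the successive values $y_s$ for each label in advance, on a tape of i.i.d. standard normals. The tapes are independent of one another and of all labels and types. Then $Y_j$ is the sum of the first $n_j$ entries of tape $j$.

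Let $n_j^-$ count the plain rounds with label $j$ before $t$, and let $n_j^+$ count all rounds with that label. Then $n_j^-\le n_j\le n_j^+$. At level $k$, the two counts have means $\lambda_k=(t-1)/(3m4^k)$ and $3\lambda_k$.

*Proof of (5).* Consider a level with $\lambda=\lambda_k\ge16$ and $m2^k\ge C_1\Lambda$.

Call a label *typical* if $n_j^-\ge\lambda/2$ and $n_j^+\le12\lambda$. Each condition fails with probability at most $1/4$, by Chebyshev's and Markov's inequalities. Multinomial counts are negatively associated, so Hoeffding's bound applies to the number of failures of each kind (Dubhashi and Ranjan, 1998). Hence at least a third of the labels are typical, except with probability $2e^{-cm2^k}$.

Call a label *lucky* if all its tape sums with lengths in $[\lambda/2,12\lambda]$ are at most $-100\sqrt\lambda$. This has probability bounded below by a constant. Indeed, the sum of length $\lceil\lambda/2\rceil$ is below $-105\sqrt\lambda$ with constant probability. By Kolmogorov's inequality, it then moves by less than $5\sqrt\lambda$ with probability at least $1/2$.

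By independence, at least $c_1m2^k$ labels are both typical and lucky, except with probability $3e^{-cm2^k}$. For large $C_1$ we may take a union bound over $t$ and $k$.

By (4), at most $12\Lambda$ typical labels have $|\hat U_j|>\sqrt\lambda$. Discard them. For large $C_1$, the remaining typical and lucky labels have total probability at least $c_12^{-k}/2$. Each satisfies
$$(Y_j-\hat U_j)/n_j<-8/\sqrt\lambda.$$

Given $u$, choose the smallest $k\ge1$ with $\lambda_ku^2\le64$ and $m2^k\ge C_1\Lambda$. By minimality,
$$2^k\lesssim1+\Lambda/m+u\sqrt{t/m}.$$
We check that $\lambda_k\ge16$. If $k>1$ and $k-1$ violates the first condition, then $\lambda_k>16/u^2$. Otherwise $k=1$ or $2^k<2C_1\Lambda/m$, and $t>t_0$ suffices. In particular, the compact design keeps level $k$. Since $8/\sqrt{\lambda_k}\ge u$ and $u<2$, (3) gives (5).

*Proof of (6).* Levels with $\lambda_k<24\log T$ have total probability $O(\sqrt{m\log T/t})$. There are $O(\log T)$ other levels, containing at most $T$ labels. By Chernoff bounds, with probability $1-O(1/T)$ these labels satisfy, for all $t\le T$,
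$$n_j\ge\lambda_k/2,\qquad|Y_j|\le3\sqrt{n_j\log T}.\tag{7}$$
Each such level then contributes $O(\sqrt{m\log T/t})$ to $\sum_jp_j|Y_j|/n_j$. These labels also have $p_j/n_j\le6/(t-1)$. So Cauchy–Schwarz and (4) give $\sum_jp_j|\hat U_j|/n_j\le\sqrt{6\Lambda/(t-1)}$. ∎

Put $R_0=\sqrt{mT}+\Lambda\sqrt{T/m}$. Then $\min(T,t_0)\le\sqrt{Tt_0}\lesssim R_0$, and the right side of (6) sums over $t$ to $\widetilde O(R_0)$.

## B Contextual bandits: Proof of Theorem 1

**Lemma 6.** *Consider bandits under either design. If (4) holds with probability $1-O(1/T)$ for some $\Lambda\ge\log T$, then*
$$\mathbb E[R(T)]\le\widetilde O\big(\sqrt{mT}+K\Lambda\sqrt{T/m}\big).$$

*Proof.* Assume (4)–(6), whose failure contributes $O(1)$. We bound the sum of the conditional expected regrets. Fix a context and suppress it. Let $\Delta(a)$ and $\Delta_t(a)$ be the gaps of arm $a$ under $f^*$ and $f_t$.

In a split round with target $a$, Greedy plays $a$ whenever $w_{t,J}<-\Delta_t(a)$. So for $t>t_0$, (5) gives
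$$\mu_t(a)\ge\frac1{\alpha+\gamma\Delta_t(a)},\qquad\alpha=CK(1+\Lambda/m),\quad\gamma=CK\sqrt{T/m}.$$

Let $\xi_t\in[0,1]$ be the least nonnegative number such that $|\hat g_t(a)|\le\Delta(a)/4+\xi_t$ for all $a$. Comparing the two functions at their best arms gives
$$\Delta_t(a)\le\tfrac54\Delta(a)+2\xi_t,\qquad\Delta(a)\le\tfrac43\big(\Delta_t(a)+2\xi_t\big).\tag{8}$$

Let $n=t-t_0-1\ge1$, and let $\bar\xi_t$ be the average of $\xi_s$ over $t_0<s<t$. By Jensen's inequality and (8),
$$N_t(a)\ge\frac n{\alpha+\gamma(\frac54\Delta(a)+2\bar\xi_t)}.$$
Therefore, for any $\theta>0$,
$$|\hat g_t(a)|\le\sqrt{\mathcal E_t/N_t(a)}\le\theta\Big(\frac\alpha\gamma+\frac54\Delta(a)+2\bar\xi_t\Big)+\frac{\gamma\mathcal E_t}{4\theta n}.$$
With $1/\theta=5(1+\log T)$ this yields
$$\xi_t\le\frac\alpha\gamma+2\theta\bar\xi_t+\frac{\gamma\mathcal E_t}{4\theta n}.$$

Sum over $t$. Since $\sum_t\bar\xi_t\le(1+\log T)\sum_{t>t_0}\xi_t$, the middle term is absorbed on the left. Averaging over the context and using (4),
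$$\sum_{t>t_0}\mathbb E_x\,\xi_t\lesssim1+T\alpha/\gamma+\gamma\Lambda\log^2T.$$

The arm played satisfies $\Delta_t(a_t)\le\min(1,|w_{t,J}|)$, and $T\alpha/\gamma=R_0$. By (6) and (8), the total regret is $\widetilde O(R_0+\gamma\Lambda)$. ∎

Theorem 1 follows from Lemmas 4 and 6.

## C The number of features: Proof of Theorem 2

Both parts use one inequality. For a closed convex set of weights, the function
$$\Phi(g)=\min_{w\in\mathcal W}\sum_s(\varepsilon_s-g_s-\langle w,z_s\rangle)^2$$
is a squared distance to a convex set, hence convex. If $w^0$ attains $\Phi(0)$, the tangent inequality at zero reads
$$\Phi(g)\ge\Phi(0)-2\sum_sg_s\big(\varepsilon_s-\langle w^0,z_s\rangle\big).\tag{9}$$

### C.1 Success: Proof of Theorem 2(a)

By Lemma 6, it suffices to prove (4) with $\Lambda=C(L+m)\log^3T$. Every step is now either clean or active.

Let $\hat a_s(x)$ be the first maximizer of $f_s(x,\cdot)$. It is played in every blank round. It is also the arm played in every active step: plain rounds shift all arms equally, and split rounds can only lower the labeled arms.

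Fix $t\ge2$ and $f$ in the net. Let $w^0$ be the optimal weights for $f^*$. By (7), a label of level $k$ satisfies
$$|w^0_j|\le\omega_j:=\min\big(2,\,C\sqrt{\log T/\lambda_k}\big).$$
Summing over levels as in (6) gives $t(\mathbb E\,\omega_J)^2\lesssim m\log^3T$.

Put $Q=\sum_{\rm clean}g_s^2$ and $G=\sum_{s<t}\mathbb E_x\,g(x,\hat a_s(x))^2$. Apply (9) to the active steps. The loss of $f$ exceeds that of $f^*$, both minimized over $w$, by at least
$$Q-2\sum_{\rm all}g_s\varepsilon_s-2\sum_{s<t}|g(x_s,\hat a_s(x_s))|\,\omega_{J_s}.$$

By (1), applied to blank rounds and to visits to the target, both $G$ and $\mathbb E_x\sum_aN_tg^2$ are $O(Q+\ell)$. Also by (1),
$$\sum_{\rm active}g_s^2\le2G+\ell\lesssim Q+\ell.$$
So (2), with a small constant $\theta$, gives $2\sum_{\rm all}g_s\varepsilon_s\le Q/2+C\ell$.

The label $J_s$ is independent of $x_s$ and the past. By (1) and Cauchy–Schwarz,
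$$\sum_{s<t}|g(x_s,\hat a_s(x_s))|\,\omega_{J_s}\le2\sqrt{tG}\;\mathbb E\,\omega_J+2\ell.$$
Altogether, the excess loss is at least $Q/4-C(\ell+m\log^3T)$.

Take a union bound and pass to the net member that approximates $f_t$, as in Lemma 4. Its excess loss is $O(\ell\rho)$, so $Q\lesssim(L+m)\log^3T$. The same bound holds for $\mathbb E_x\sum_aN_tg^2$ and $\sum_{\rm active}g_s^2$. It transfers to $\hat g_t$ and gives (4). ∎

### C.2 Failure: Proof of Theorem 2(b)

We first bound how much $D$ features can overfit pure noise, even when they are selected adaptively.

**Lemma 7.** *Let $z_1,\dots,z_T\in\mathbb R^D$ be predictable, with norms at most $M$. Let $v_t$ be the minimum-norm minimizer of $\sum_{s\le t}(\varepsilon_s-\langle w,z_s\rangle)^2$ over $\mathcal W$. Then for $u\in(0,1]$,*
$$\mathbb E\,\#\{t:|\langle v_{t-1},z_t\rangle|\ge u\}\lesssim\bar D/u^2,\qquad\mathbb E\sum_s\max_{s\le t\le T}\langle v_t,z_s\rangle^2\lesssim\bar D.$$

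*Proof.* Put $V_t=\sum_{s\le t}z_sz_s^\top$ and $\bar V_t=V_t+\mathrm{Id}/(TM^2)$. For an interval $I=(i,j]$, define
$$X_I=\|v_j-v_i\|_{V_i}^2+\sum_{s\in I}\langle v_j,z_s\rangle^2,\qquad S_I=\sum_{s\in I}\varepsilon_sz_s.$$
We claim that every fixed partition of an initial segment of $(0,T]$ into intervals satisfies
$$\mathbb E\sum_IX_I\lesssim D\log(MT).\tag{10}$$

Let $q_t(w)=\sum_{s\le t}(\langle w,z_s\rangle^2-2\varepsilon_s\langle w,z_s\rangle)$. Optimality of $v_i$ on a convex set gives $q_i(v_j)\ge q_i(v_i)+\|v_j-v_i\|_{V_i}^2$. Hence
$$q_j(v_j)-q_i(v_i)\ge X_I-2\langle v_j,S_I\rangle.$$
The left sides telescope to a nonpositive number, since $0\in\mathcal W$. Therefore
$$\sum_IX_I\le\sum_I\big(4\langle v_j,S_I\rangle-X_I\big)\le4+\sum_I\Psi_I,$$
where
$$\Psi_I=\max_{w\in\mathbb R^D}\Big[4\langle w,S_I\rangle-\sum_{s\in I}\langle w,z_s\rangle^2-\|w-v_i\|_{\bar V_i}^2\Big].$$

We use the method of mixtures (de la Peña et al., 2004). For fixed $w$, the variable $\exp(\frac12\langle w,S_I\rangle-\frac18\sum_{s\in I}\langle w,z_s\rangle^2)$ has conditional mean one given the first $i$ samples. Its integral over $w\sim N(v_i,4\bar V_i^{-1})$ equals $e^{\Psi_I/8}(\det\bar V_i/\det\bar V_j)^{1/2}$. By Jensen's inequality,
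$$\mathbb E\,\Psi_I\le4\,\mathbb E\log(\det\bar V_j/\det\bar V_i).$$
These logarithms telescope to at most $D\log(1+T^2M^4)$, which proves (10).

For the first assertion, use intervals of length one. If $\|z_t\|_{\bar V_{t-1}^{-1}}\le1$, then $\langle v_{t-1},z_t\rangle^2\le2X_{(t-1,t]}+8/T$. Otherwise the determinant at least doubles, which happens $O(D\log(MT))$ times.

For the second, we use the Rademacher–Menshov argument. Split $(s,t]$ into $O(\log T)$ dyadic intervals. By Cauchy–Schwarz,
$$\max_{t\ge s}\langle v_t,z_s\rangle^2\lesssim\log T\,\Big(\langle v_s,z_s\rangle^2+\sum_{\text{dyadic }(i,j]\subseteq(s,T]}\langle v_j-v_i,z_s\rangle^2\Big).$$
The sum over $s$ is at most $O(\log T)\sum_{\text{dyadic }I}X_I$. Apply (10) to each of the $O(\log T)$ interval lengths. ∎

**The instance.** Suppose that every instance allowed in the theorem has expected regret below $R:=cT^{2/3}/\bar D^{1/3}$. Put $\Delta=\sqrt{\bar D/R}$ and $q=c_1/\bar D$. We choose $c_1$, then $c$, then $c'$ sufficiently small. In particular, $\Delta\le1/2$.

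| Context | Probability | $f_0$ | $f_1$ |
|---|---|---|---|
| 1 | $1/3$ | $(1,0)$ | $(1,0)$ |
| 2 | $1/3$ | $(0,1)$ | $(0,1)$ |
| 3 | $(1-q)/3$ | $(\frac12,\frac12-\Delta)$ | $(\frac12,\frac12-\Delta)$ |
| 4 | $q/3$ | $(\frac12,\frac12-\Delta)$ | $(\frac12,\frac12+\Delta)$ |

Here $f_0$ is a decoy for $f_1$. The warm-up consists of $n_0=\lceil\Delta^{-2}\rceil$ samples of arm 2 in context 4.

Let the *frozen algorithm* be Greedy for the class $\{f_0\}$. Write $\varepsilon_s=r_s-f_0(x_s,a_s)$ and $z_s=z_s(a_s)$, so that its weight vector in round $t$ is $v_{t-1}$. Let $\mathbb P_i$ be the law of its history when the truth is $f_i$. We first work under $\mathbb P_0$, where its expected regret is below $R$.

**The frozen algorithm rarely explores.** Let $d_t=\langle v_{t-1},z_t(2)-z_t(1)\rangle$, which is independent of $x_t$. Arm 2 is played in context 3 or 4 only if $d_t>\Delta$. There are two cases.

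- If $d_t>1$, context 1 causes regret 1. The expected number of such rounds is at most $3R$.
- If $\Delta<d_t\le1$, some arm has an offset $\langle v_{t-1},z_t(a)\rangle$ of size at least $\Delta/2$. It is played with probability at least $1/3$, since contexts 1 and 2 lead to arms 1 and 2. By Lemma 7, the expected number of such rounds is $O(\bar D/\Delta^2)=O(R)$.

So the expected number of plays of arm 2 in contexts 3 and 4 is $O(R)$.

Let $I$ be the set of these plays that occur in context 4. The frozen run does not distinguish contexts 3 and 4. Given the rest of the run, each such play therefore belongs to $I$ with probability $q$. By Cauchy–Schwarz and Lemma 7,
$$\mathbb E|I|\lesssim qR,\qquad\mathbb E\sum_{s\in I}\max_{t\ge s}|\langle v_t,z_s\rangle|\lesssim q\sqrt{R\bar D}=c_1/\Delta.$$

**The trap.** Let $\Omega$ be the event that all of the following hold:

1. The warm-up loss of $f_1$ exceeds that of $f_0$ by at least 4.
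2. $4\Delta\,\big|\sum_{s\in I,\,s\le t}\varepsilon_s\big|\le1$ for all $t\le T$.
3. $4\Delta\sum_{s\in I}\max_{t\ge s}|\langle v_t,z_s\rangle|\le1$.
4. Context 4 arrives at least $qT/6$ times, and $|I|\le qT/12$.

The first condition has probability at least $1/2$, since the difference is Gaussian with mean $4\Delta^2n_0\ge4$. The second fails with probability at most $16\Delta^2\mathbb E|I|\lesssim c_1$, by Kolmogorov's inequality for martingales. The third fails with probability $O(c_1)$, by Markov's inequality. The fourth fails with probability $O(1/(qT)+R/T)$. Thus $\mathbb P_0(\Omega)\ge1/4$.

Moreover,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=2\Delta^2(n_0+\mathbb E|I|)=O(1).$$
By data processing, $\mathbb P_0(\Omega)\log(1/\mathbb P_1(\Omega))\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+\log2$. Hence $\mathbb P_1(\Omega)\ge c_2$.

On $\Omega$, apply (9) with $g_s=2\Delta\cdot\mathbf 1\{s\in I\}$. In every round, the minimized loss of $f_1$ exceeds that of $f_0$ by at least $4-1-1>0$. By induction, Greedy for the class $\{f_0,f_1\}$ then acts exactly like the frozen algorithm. When the truth is $f_1$, its expected regret is therefore at least
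$$c_2\cdot\frac{\Delta qT}{12}=\frac{c_1c_2}{12\sqrt c}\cdot\frac{T^{2/3}}{\bar D^{1/3}}.$$
For small $c$ this exceeds $R$, a contradiction. ∎

## D Reinforcement learning: Proof of Theorem 3

By Lemmas 4 and 5, we may assume (4)–(6) with $\Lambda=\widetilde O(HL)$. Fix a context and suppress it. For a policy $\pi$, let $V(\pi)$, $\Delta(\pi)$ and $d^\pi(a)$ be its true value, its gap and its probability of visiting $a$. A subscript $t$ denotes the same quantities under $(f_t,P_t)$.

In a split round with target $b$, the planner maximizes $V_t(\pi)+v\,d_t^\pi(b)$, where $v=-Bw_{t,J}$. By (5), for $t>t_0$ and $0<u\le B$,
$$\Pr[\text{split, target }b,\ v>u]\ge\frac1{\alpha+\gamma u},\qquad\alpha=CK(1+\Lambda/m),\quad\gamma=\frac{CK}B\sqrt{T/m}.\tag{11}$$

Call round $t$ *$\tau$-accurate* if $|V_t(\pi)-V(\pi)|\le(\tau+\Delta(\pi))/4$ for all $\pi$. Every round is $4H$-accurate.

**Cells that matter.** Put $\delta=1/(16HK)$, so that $B=8/\delta$. For $\tau>0$, define a set $G_\tau$ of cells layer by layer. Let $\tilde d^\pi(a)$ be the true probability that $\pi$ visits $a$ with all its earlier cells in $G_\tau$. Set
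$$\kappa(a)=\max_\pi\frac{\tilde d^\pi(a)}{\tau+\Delta(\pi)}\le\frac1\tau,$$
and include $a$ in $G_\tau$ if and only if $\kappa(a)\ge\delta$.

Put $e_t=|\hat g_t|+\hat h_t$. Couple the true and fitted trajectories of $\pi$ until they separate or leave $G_\tau$. Total variation is at most Hellinger distance, so
$$|V_t(\pi)-V(\pi)|\le H(\tau+\Delta(\pi))\Big(K\delta+\sum_{a\in G_\tau}\kappa(a)e_t(a)\Big),\tag{12}$$
$$d_t^\pi(b)\ge\tilde d^\pi(b)-(\tau+\Delta(\pi))\sum_{\substack{a\in G_\tau\text{ in layers}\\\text{before }b}}\kappa(a)e_t(a).\tag{13}$$

Say that a set of cells is *$\Gamma$-covered* at time $t$ if each of its cells has $N_t(a)\ge8K\Gamma\delta^{-2}\kappa(a)^2$. Suppose also that $\Gamma\ge\max(1,\mathcal E_t)$. Since $\sum_aN_te_t^2\le2\mathcal E_t$, Cauchy–Schwarz bounds the sum of $\kappa e_t$ over such a set by $\delta/2$. In particular, by (12), round $t$ is $\tau$-accurate if $G_\tau$ is $\Gamma$-covered.

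Fix $\Gamma\ge1$. Call a round $s\in(t_0,T]$ *good* if $\mathcal E_s\le\Gamma$. Put $A=C_2\gamma HK\Gamma\delta^{-2}\log T$ for a large constant $C_2$. Note that $A\ge4H$.

**Lemma 8.** *Let $\tau\ge\alpha/\gamma$ and $b\in G_\tau$. Consider $n\ge A/\tau$ good rounds that are $2\tau$-accurate, and in which the cells of $G_\tau$ in layers before $b$ are $\Gamma$-covered. The sum of $\mu_s(b)$ over these rounds is at least $n\tau\kappa(b)^2/(144\gamma)$. In particular, $b$ is $\Gamma$-covered afterwards.*

*Proof.* Let $\pi$ attain $\kappa=\kappa(b)$, and put $r=\tau+\Delta(\pi)$. In each of the rounds, accuracy gives $\Delta_s(\pi)\le2r$, and (13) gives $d_s^\pi(b)\ge r\kappa/2$.

Take $u=8/\kappa\le B$. If the target is $b$ and $v>u$, the chosen policy $\pi'$ satisfies
$$d_s^{\pi'}(b)\ge d_s^\pi(b)-\Delta_s(\pi)/u\ge\tau\kappa/4.$$
Since $\alpha\le\gamma\tau\le\gamma/\kappa$, (11) shows that this event has probability at least $\kappa/(9\gamma)$.

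We now pass from fitted to true visits. Replace the fitted transitions by the true ones, one layer at a time, starting from the first. By the triangle inequality and Cauchy–Schwarz, the squared Hellinger distance between the two trajectory laws is at most $H\sum_ad^{\pi'}(a)\hat h_s(a)^2$. The square roots of the probabilities of any event differ by at most the Hellinger distance. Therefore
$$d^{\pi'}(b)\ge\tfrac12d_s^{\pi'}(b)-H\sum_ad^{\pi'}(a)\hat h_s(a)^2.$$
Integrating over the event above,
$$\mu_s(b)\ge\frac{\tau\kappa^2}{72\gamma}-H\sum_a\nu_s(a)\hat h_s(a)^2.$$

In a good round,
$$\hat h_s(a)^2\le\min\big(2,\Gamma/\bar N_s(a)\big)\le\frac{3\Gamma}{1+\bar N_s(a)}.$$
Also $\sum_s\nu_s(a)/(1+\bar N_s(a))\le2\log(1+T)$. So the subtracted terms total $O(HK\Gamma\log T)$. Since $\kappa\ge\delta$ and $n\tau\ge A$, this is at most half of the main term. The same inequality $n\tau\ge A$ gives the coverage claim. ∎

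**Induction on scales.** Consider the scales $\tau=2H,H,H/2,\dots$ that are at least $\alpha/\gamma$. Suppose all good rounds after some time are $2\tau$-accurate. Apply Lemma 8 to each layer in turn. After at most $H\lceil A/\tau\rceil\le2HA/\tau$ further good rounds, $G_\tau$ is $\Gamma$-covered, and all later good rounds are $\tau$-accurate. Summing over the scales, this happens within the first $4HA/\tau$ good rounds.

**Accuracy of an arbitrary round.** Fix $t$ with $n=t-t_0-1\ge1$. Let $\bar{\mathcal E}_t$ be the average of $\mathcal E_s$ over $t_0<s<t$, and take $\Gamma=1+2\bar{\mathcal E}_t$. At least $n/2$ of these rounds are good. Put
$$\tau_t=\frac\alpha\gamma+\frac{16HA}n+\frac{C_3\gamma K\delta^{-2}(1+\mathcal E_t)}n.$$

We claim that round $t$ is $2\tau_t$-accurate. This is immediate if $\tau_t>2H$. Otherwise, choose a scale $\tau\in[\tau_t,2\tau_t]$. The set $G_\tau$ is $\Gamma$-covered within $n/4$ good rounds. Apply Lemma 8 to the remaining good rounds before $t$, which number at least $n/4$. It gives
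$$N_t(b)\ge\frac{n\tau\kappa(b)^2}{576\gamma}\qquad\text{for all }b\in G_\tau.$$
For large $C_3$, the set $G_\tau$ is thus $(1+\mathcal E_t)$-covered at time $t$. The claim follows.

**Regret.** Accuracy implies $\Delta(\pi)\le\frac43(\Delta_t(\pi)+\tau_t)$ for every policy. The chosen policy has
$$\Delta_t(\pi)\le\min(H,B|w_{t,J}|)\le B\min(1,|w_{t,J}|).$$
Averaging over the context and using (4),
$$\mathbb E_x\,\tau_t\lesssim\frac\alpha\gamma+\frac{\gamma H^4K^3\Lambda\log T}n.$$

Finally, sum over $t$, using (6) and $T\alpha/\gamma=BR_0$. The first $t_0+1$ rounds cost $O(HR_0)$. Thus
$$\mathbb E[R(T)]\le\widetilde O\big(BR_0+\gamma H^4K^3\Lambda\big)=\widetilde O\big(HK\sqrt{mT}+H^4K^3L\sqrt{T/m}\big).\qquad∎$$
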